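\documentclass[aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\Area}{\mathrm{Area}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Sharp Entanglement Area Law for Shallow and Deep Neural Network States\\ with Long-Range Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The entanglement of fully connected neural network states is studied in $d$ dimensions, for weights that decay with distance as $r^{-\eta}$.
We introduce long-range quasi-product states, in which a local quasi-product state is multiplied by the outputs of a network of fixed depth with analytic activations and outputs bounded away from zero.
The R\'enyi entropy of order $\alpha\in(0,\infty]$ obeys an area law for all these states and all regions if and only if $\eta>\max\{d,(d+3)/2,(d+1/\alpha)/2\}$.
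Complex weights are allowed, and neither weak coupling nor decay of correlations is assumed.
The same bound holds for deep Boltzmann machines with real weights.
For every $\eta>d$ we determine the largest half-system entropy up to a constant factor.
As an application, we approximate one-dimensional states with $\eta>2$ by matrix product states of sublinear bond dimension.
\end{abstract}
\maketitle

\section{Introduction}

A many-body state obeys an area law when the entanglement of a region is at most proportional to its boundary \cite{Eisert}. This property is closely tied to the existence of short classical descriptions, and the order $\alpha$ of the R\'enyi entropy matters. On a chain, an area law for some $\alpha<1$ guarantees an efficient matrix product approximation \cite{VC}, while an area law for the von Neumann entropy does not \cite{Schuch}.

Neural networks give another family of short descriptions \cite{Carleo}. Deng, Li and Das Sarma proved an area law for restricted Boltzmann machines (RBMs) of finite range, and showed that long connections can produce a volume law \cite{Deng}; see also Refs.~\cite{Chen,Glasser}. Jia, Wei, Wu, Guo and Guo extended the area law to all local quasi-product states, and to local deep Boltzmann machines (DBMs) \cite{Jia}. These proofs bound the Schmidt rank. They give nothing for a fully connected network, because arbitrarily small weights can make the rank maximal.

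Less is known beyond finite range. Pan and Clark bounded truncation errors for one-dimensional RBMs with rapidly decaying weights \cite{Pan}. Paul proved an entropy bound $O(k\log N)$ for analytic networks with $k$ nonlinearities on $N$ spins \cite{Paul}, and Wang, Paul and Fu found the maximal Schmidt rank produced by a polynomial decoder \cite{Wang}. These last two results use no geometry and give no area law when the number of neurons is extensive.

For evolutions and Gibbs states of few-body Hamiltonians, correlations can be bounded by the total strength of the couplings across the cut \cite{Wolf,KimSIE,Shiu}. Such bounds cover two-body Jastrow states that are positive or pure phases. For couplings $r^{-\eta}$ they require $\eta>d+1$, and no bound in terms of this strength alone exists for $\alpha<1/2$ \cite{KimSIE,Shiu}. For the thermal mutual information, $\eta>(d+1)/2$ suffices if correlations are assumed to decay as fast as the couplings \cite{KKS}.

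In this work we remove the finite-range hypothesis from the area law of Ref.~\cite{Jia} and find the exact decay that replaces it. The threshold is
\begin{equation}\label{eq:threshold}
\eta_c(\alpha)=\max\Big\{d,\ \frac{d+3}{2},\ \frac{d+1/\alpha}{2}\Big\}.
\end{equation}
For the von Neumann entropy it equals $2$, $5/2$ and $3$ in dimensions one, two and three. It is independent of $\alpha$ for $\alpha\ge1/3$ and diverges as $\alpha\to0$. It does not depend on the depth, although a nonlinear network generates interactions among arbitrarily many spins.

Section~\ref{sec:qp} defines the states and proves the area law. Section~\ref{sec:deep} treats deep Boltzmann machines, proves matching lower bounds, and shows that the regularity hypotheses cannot be dropped. Section~\ref{sec:mps} gives the application to matrix product states, and Sec.~\ref{sec:end} discusses what remains open.

\section{Area-law entanglement of long-range quasi-product states and shallow networks}\label{sec:qp}

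\subsection{Notion of long-range quasi-product states}

The system is the cube $\mathcal S=\{1,\dots,L\}^d$ with $N=L^d$ sites, and $|i-j|$ is the maximum-norm distance. Each spin $s_i$ takes values in a fixed finite subset of $[-1,1]$. For a region $A\subset\mathcal S$ we write $B=\mathcal S\setminus A$. We let $\Area(A)$ be the number of nearest-neighbor edges between $A$ and $B$. Up to a factor $2d$, this is the number of boundary sites of $A$.

Write a configuration as $s=(x,y)$, with $x$ on $A$ and $y$ on $B$. A nonzero wave function, not necessarily normalized, is then a matrix $\Psi(x,y)$. The symbol $\|\cdot\|_p$ denotes the Schatten quasi-norm of a matrix and the $\ell^p$ quasi-norm of a vector. The R\'enyi entropy is
\begin{equation}\label{eq:renyi}
S_\alpha(A;\Psi)=\frac1{1-\alpha}\log\frac{\|\Psi\|_{2\alpha}^{2\alpha}}{\|\Psi\|_2^{2\alpha}},
\end{equation}
with the usual limits at $\alpha=0,1,\infty$. It is nonincreasing in $\alpha$, and $S_0$ is the logarithm of the rank.

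A \emph{local quasi-product state} \cite{Jia} is a product $\Psi_0=\prod_k\Phi_k(\mathcal C_k)$ of arbitrary complex functions of clusters $\mathcal C_k$ of bounded diameter. Once the spins in the clusters that cross the cut are fixed, $\Psi_0$ factorizes. Hence $S_0(A;\Psi_0)=O(\Area(A))$, which is Theorem~1 of Ref.~\cite{Jia}. We now add factors that depend on all the spins.

\begin{defn}
Consider a feed-forward network with layers $0,\dots,D$, in which every neuron is located at a site of $\mathcal S$. Layer $0$ holds the spins, $z^{(0)}=s$. A neuron $j$ in layer $l\ge1$ computes
\[
z^{(l)}_j=\sigma_j(h^{(l)}_j),\qquad h^{(l)}_j=b_j+\sum_iW^{(l)}_{ji}z^{(l-1)}_i,
\]
with complex weights and biases. The product of the outputs, $F(s)=\prod_jz_j^{(D)}(s)$, is an \emph{$(\eta,M)$-factor}, where $M\ge2$, if the following hold.
\begin{enumerate}
\item[(N1)] We have $D\le M$, each layer has at most $M$ neurons per site, and $|W^{(l)}_{ji}|\le M(1+|i-j|)^{-\eta}$.
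\item[(N2)] Each $\sigma_j$ is holomorphic and bounded by $M$ on the union of the open discs of radius $1/M$ around the values $h^{(l)}_j(s)$.
\item[(N3)] Every output satisfies $|z_j^{(D)}(s)|\ge1/M$ for all $s$.
\end{enumerate}
A \emph{long-range quasi-product state} is a product $\Psi=\Psi_0F$ of a local quasi-product state and an $(\eta,M)$-factor.
\end{defn}

The constant $M$ is arbitrary but independent of $L$. Condition (N2) is an analyticity assumption of the kind used in Ref.~\cite{Paul}. No regularity is asked of $\Psi_0$, which may be a toric code state or may impose hard constraints.

\subsection{Shallow neural network states}

In the following examples $\eta>d$, so the absolute row and column sums of the weights are bounded. Each example is an $(\eta,M')$-factor for some $M'$ independent of $L$.

\begin{example}[Restricted Boltzmann machines]
The visible biases of an RBM can be absorbed into $\Psi_0$. What remains is proportional to
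\[
\prod_j\frac{\cosh(b_j+\sum_iW_{ji}s_i)}{\cosh(\mathrm{Re}\,b_j)}.
\]
Under (N1), condition (N2) is automatic. Since $|\cosh(u+iv)|\ge\cosh u\,|\cos v|$, condition (N3) holds whenever $|\mathrm{Im}\,b_j|+\sum_i|\mathrm{Im}\,W_{ji}|$ stays below a constant smaller than $\pi/2$. In particular it holds for all real parameters.
\end{example}

\begin{example}[Jastrow factors]\label{ex:jastrow}
Let $J_{ji}$ be complex with $|J_{ji}|\le M(1+|i-j|)^{-\eta}$. At each site $j$, place two neurons computing $z_j^\pm=(\sum_iJ_{ji}s_i\pm s_j)^2$ and one output neuron computing $\exp[(z_j^+-z_j^-)/4]$. The resulting factor is $\exp(\sum_{i,j}J_{ji}s_is_j)$.
\end{example}

\subsection{Entanglement area law of long-range quasi-product states}

For $0<\alpha\le\infty$ put $a=\min\{\alpha,1/3\}$, so that $\eta_c=\max\{d,(d+1/a)/2\}$. Define
\begin{equation}\label{eq:E}
\mathcal E(L)=\sum_{k=0}^{\lceil\log_2L\rceil}2^{2ak(\eta_c-\eta)}\asymp
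\begin{cases}1,&\eta>\eta_c,\\ \log L,&\eta=\eta_c,\\ L^{2a(\eta_c-\eta)},&\eta<\eta_c.\end{cases}
\end{equation}

\begin{thm}\label{thm:main}
Let $\eta>d$ and $0<\alpha\le\infty$. There is a constant $\zeta=\zeta(d,\eta,\alpha,M)$ such that, for every nonzero wave function $\Psi_0$, every $(\eta,M)$-factor $F$ and every region $A\subset\mathcal S$,
\begin{equation}\label{eq:main}
S_\alpha(A;\Psi_0F)\le S_0(A;\Psi_0)+\zeta\,\mathcal E(L)\,\Area(A).
\end{equation}
In particular, long-range quasi-product states with $\eta>\eta_c(\alpha)$ satisfy $S_\alpha(A)=O(\Area(A))$, uniformly in $L$ and in the shape of $A$.
\end{thm}

Thus weights that decay faster than every power give an area law for every $\alpha>0$.

The proof treats $A$ and $B$ as two parties who evaluate the network together. In each layer they exchange short, rounded descriptions of their neuron values. This divides the matrix $F(x,y)$ into few rectangles, as in communication complexity \cite{KN}. On each rectangle we restore the exact amplitude by a Taylor expansion in the rounding errors. Conditioning on a little information in order to decouple a dense interaction is a familiar idea in mean-field theory, where the exponent $2/3$ below also appears \cite{JKR}.

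By monotonicity it suffices to bound $S_a$. We assume $\emptyset\ne A\ne\mathcal S$ and set
\[
p=2a\le\tfrac23,\qquad q=\frac p{1-p}\le2,\qquad T=\mathcal E(L)\,\Area(A).
\]
We fix the least integer $m$ with $pm>\max\{1,1/(\eta-d)\}$. Constants $C$ may change from line to line. They depend only on $d,\eta,\alpha,M$ and on any parameter shown as a subscript.

We use two standard facts about Schatten quasi-norms \cite{McCarthy}: H\"older's inequality holds for all positive exponents, and $\|X+Y\|_p^p\le\|X\|_p^p+\|Y\|_p^p$ for $p\le1$. They give the following criterion from the theory of Schur multipliers of Aleksandrov and Peller \cite{AP}.

\begin{lem}\label{lem:schur}
Let $K(x,y)=\sum_k\gamma_kU_k(x)V_k(y)$, where $\|U(x)\|_2\le1$ and $\|V(y)\|_2\le1$ for all $x,y$. Then the entrywise product with any matrix $\Phi$ satisfies $\|K\circ\Phi\|_p\le\|\gamma\|_q\|\Phi\|_p$.
\end{lem}

\begin{proof}
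Suppose first that $\Phi(x,y)=u(x)v(y)$ with unit vectors $u,v$. Then $K\circ\Phi$ is the product of the three matrices $(u(x)U_k(x))$, $\mathrm{diag}(\gamma)$ and $(V_k(y)v(y))$. The outer two have Hilbert--Schmidt norm at most one, and $1/p=1/2+1/q+1/2$, so H\"older's inequality applies. For general $\Phi$, apply the $p$-triangle inequality to its singular value decomposition.
\end{proof}

In the next three lemmas, $W$ is a \emph{crossing matrix}. This is the submatrix of some $W^{(l)}$ with rows on one side of the cut and columns on the other. Put $\mu_j=\sum_i|W_{ji}|\le C$.

We split $W$ into blocks. For $r=2^k$ with $0\le k\le\lceil\log_2L\rceil$, tile $\mathbb Z^d$ by cubes $Q$ of side $r$. Let $W_Q$ keep the entries $W_{ji}$ with $j$ located in $Q$ and $r/2<|i-j|\le r$. We discard cubes with $W_Q=0$. Then $W=\sum_QW_Q$, where the sum runs over all scales.

Choose a cube $Q^*\subset\mathcal S$ of side $\min\{3r,L\}$ that contains all sites of $\mathcal S$ within distance $r$ of $Q$. At each scale, a site belongs to at most $C$ of the cubes $Q^*$. Let $I_Q$ and $J_Q$ be the rows and columns of $W$ located in $Q^*$. For a vector $u$ indexed by the columns of $W$, define
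\[
\tilde W_Q=\sqrt{|I_Q||J_Q|}\,W_Q,\qquad T_Q=\|\tilde W_Q\|_q^p,\qquad
\tilde u_Q=\frac{u|_{J_Q}}{\sqrt{|J_Q|}},\qquad [u]=\sum_Q\|\tilde W_Q\tilde u_Q\|_2.
\]
Here $[\,\cdot\,]$ is a seminorm, and $\|\tilde u_Q\|_2\le\|u\|_\infty$. Since $q/p=q+1$, the singular values $w_k$ of $\tilde W_Q$ satisfy
\begin{equation}\label{eq:sv}
\sum_k(w_k/T_Q)^q=T_Q.
\end{equation}

\begin{lem}[Geometry]\label{lem:geom}
We have $\sum_QT_Q\le CT$, $\ \sum_j\mu_j^{pm}\le CT$, and $\|Wu\|_1\le[u]\le C\|u\|_1$.
\end{lem}

\begin{proof}
Let $n_Q=\min\{|A\cap Q^*|,|B\cap Q^*|\}$, so that $1\le n_Q\le Cr^d$. Let $e_Q$ count the edges between $A$ and $B$ inside $Q^*$. The edge-isoperimetric inequality in a cube \cite{BL} states that $n_Q^{1-1/d}\le Ce_Q$. By bounded overlap, $\sum_Qe_Q\le C\Area(A)$ at each fixed scale.

The matrix $\tilde W_Q$ has rank at most $Cn_Q$, and
$\|\tilde W_Q\|_2\le C|I_Q||J_Q|r^{-\eta}\le Cn_Qr^{d-\eta}$.
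As $q\le2$, it follows that $\|\tilde W_Q\|_q\le Cn_Q^{1/q+1/2}r^{d-\eta}$. Using $p(1/q+1/2)=1-a$, we find
\[
T_Q\le Cn_Q^{1-a}r^{2a(d-\eta)}\le Ce_Q\,r^{\max\{0,1-da\}+2a(d-\eta)}=Ce_Q\,r^{2a(\eta_c-\eta)}.
\]
Summing over cubes and scales proves the first claim.

Let $\mu_{j,r}$ be the part of $\mu_j$ from scale $r$. Then $\mu_{j,r}\le Cr^{d-\eta}$. Since $n_Q\le Cre_Q$, we also have $\sum_j\mu_{j,r}\le Cr^{1+d-\eta}\Area(A)$. Therefore
\[
\|\mu_{\cdot,r}\|_{pm}\le Cr^{d-\eta+1/(pm)}\Area(A)^{1/(pm)}.
\]
The exponent of $r$ is negative, so Minkowski's inequality proves the second claim.

Finally,
\[
\|W_Qu\|_1\le\sqrt{|I_Q|}\,\|W_Qu\|_2=\|\tilde W_Q\tilde u_Q\|_2\le Cr^{d-\eta}\|u|_{J_Q}\|_1.
\]
Summing over $Q$ proves the third claim.
\end{proof}

\begin{lem}[Rounding]\label{lem:round}
For every $\delta>0$, the complex polydisc $\{\|z\|_\infty\le M\}$ has a partition into at most $e^{C_\delta T}$ cells such that any two points $z,z'$ in one cell satisfy
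\[
[z-z']\le CT,\qquad\|W(z-z')\|_\infty\le\delta.
\]
The constant in the first inequality does not depend on $\delta$.
\end{lem}

\begin{proof}
Fix $Q$, and project $\tilde W_Q\tilde z_Q$ onto the left singular vectors with $w_k>T_Q$. The projection lies in a complex ellipsoid with semi-axes $Mw_k\ge MT_Q$. Choose a maximal $2MT_Q$-separated set in this ellipsoid. The open balls of radius $MT_Q$ around its points are disjoint and lie in the doubled ellipsoid. By comparing volumes and using Eq.~\eqref{eq:sv}, the set has at most
\[
\prod_{w_k>T_Q}(2w_k/T_Q)^2\le e^{CT_Q}
\]
points. Classify $z$ by a point of this set nearest to its projection. For $z,z'$ in one class, the large singular values contribute at most $4MT_Q$ to $\|\tilde W_Q(\tilde z_Q-\tilde z'_Q)\|_2$, and the others contribute at most $2MT_Q$. The common refinement over all $Q$ has at most $e^{CT}$ cells and satisfies the first inequality.

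The second inequality is automatic in rows with $2M\mu_j\le\delta$. By Lemma~\ref{lem:geom}, at most $C_\delta T$ rows remain. For each of them, divide the bounded range of $(Wz)_j$ into $C_\delta$ sets of diameter at most $\delta$, and refine once more.
\end{proof}

The next lemma separates an analytic function on one side of the cut from the signal it receives from the other side. We use multi-index notation.

\begin{lem}[Expansion]\label{lem:exp}
Let $R\ge1$. There are numbers $\gamma_\iota\ge0$, polynomials $f_\iota(u)$, and maps $\mathcal L_\iota$, each a finite linear combination of Taylor coefficients, with the following property. Let $G(v)=\sum_\kappa G_\kappa v^\kappa$ have coefficients in a Hilbert space, with $\|G_\kappa\|\le R^{|\kappa|}$. Let $\|u\|_\infty\le3M$ and $\|Wu\|_\infty\le1/(2R)$. Then
\begin{equation}\label{eq:exp}
G(Wu)=\sum_\iota\gamma_\iota\,(\mathcal L_\iota G)\,f_\iota(u),
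\end{equation}
and
\begin{equation}\label{eq:expbounds}
\sum_\iota\gamma_\iota^q\le e^{C_RT},\qquad
\sum_\iota\|\mathcal L_\iota G\|^2\le e^{C_RT},\qquad
\sum_\iota|f_\iota(u)|^2\le e^{C_R(T+[u])}.
\end{equation}
The family $(\gamma_\iota,\mathcal L_\iota,f_\iota)$ is countable and does not depend on $G$ or $u$.
\end{lem}

\begin{proof}
\emph{High powers.} We may discard the zero rows of $W$. Put $v=Wu$ and $\nu_j=\min\{1/2,3MR\mu_j\}$, so that $R|v_j|\le\nu_j$. From each monomial of $G$, factor out the powers whose exponent is at least $m$. This gives
\[
G(v)={\sum_\kappa}'(Rv)^\kappa P_\kappa(v),
\]
where the prime restricts every entry of $\kappa$ to be zero or at least $m$. Each $P_\kappa$ is a polynomial of degree less than $m$ in every variable, and its coefficients of total degree $k$ have norm at most $R^k$. Consequently
\begin{equation}\label{eq:der}
\|\partial_{j_1}\cdots\partial_{j_k}P_\kappa(0)\|\le(mR)^k.
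\end{equation}
By Lemma~\ref{lem:geom},
\begin{equation}\label{eq:high}
{\sum_\kappa}'\nu^{p\kappa}=\prod_j\Big(1+\frac{\nu_j^{pm}}{1-\nu_j^p}\Big)\le e^{C_RT}.
\end{equation}

\emph{One block.} For a polynomial $P$, Taylor's formula reads
$P(Wu)=\big(\prod_Q\exp(\partial^{\mathsf T}W_Qu)P\big)(0)$.
Fix $Q$ and take a singular value decomposition $\tilde W_Q=\sum_kw_k\phi_k\psi_k^\dagger$. Define
\[
\lambda_k=\frac{w_k}{2(w_k+T_Q)},\qquad
\Delta_k=\frac1{\sqrt{|I_Q|}}\sum_{j\in I_Q}(\phi_k)_j\partial_j,\qquad
t_k=2(w_k+T_Q)\,\psi_k^\dagger\tilde u_Q.
\]
Then $\partial^{\mathsf T}W_Qu=\sum_k\lambda_k\Delta_kt_k$. With $\tau_Q=\min\{1,\sqrt{T_Q}\}/(2mR)$, we obtain
\[
\exp(\partial^{\mathsf T}W_Qu)=\sum_{\mathbf n}\lambda^{\mathbf n}\,\mathcal D_{Q,\mathbf n}\,f_{Q,\mathbf n}(u),\qquad
\mathcal D_{Q,\mathbf n}=\tau_Q^{|\mathbf n|}\sqrt{\frac{|\mathbf n|!}{\mathbf n!}}\,\Delta^{\mathbf n},\qquad
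f_{Q,\mathbf n}=\frac{\tau_Q^{-|\mathbf n|}\,t^{\mathbf n}}{\sqrt{|\mathbf n|!\,\mathbf n!}}.
\]
We have $\lambda_k\le1/2$, and $\sum_k\lambda_k^q\le T_Q$ by Eq.~\eqref{eq:sv}. Hence
\begin{equation}\label{eq:lam}
\sum_{\mathbf n}\lambda^{q\mathbf n}=\prod_k(1-\lambda_k^q)^{-1}\le e^{CT_Q}.
\end{equation}
The multinomial theorem gives
\[
\sum_{\mathbf n}|f_{Q,\mathbf n}|^2=\sum_{k\ge0}\frac{(\|t\|_2/\tau_Q)^{2k}}{(k!)^2}
\le\min\big\{e^{2\|t\|_2/\tau_Q},\ e^{\|t\|_2^2/\tau_Q^2}\big\}.
\]
If $T_Q\ge1$, use the first bound and $\|t\|_2\le2\|\tilde W_Q\tilde u_Q\|_2+6MT_Q$. If $T_Q<1$, then all $w_k\le T_Q$ by Eq.~\eqref{eq:sv}, so $\|t\|_2\le12MT_Q$ and we use the second bound. In both cases
\begin{equation}\label{eq:f}
\sum_{\mathbf n}|f_{Q,\mathbf n}|^2\le\exp\big[C_R(T_Q+\|\tilde W_Q\tilde u_Q\|_2)\big].
\end{equation}

\emph{All blocks.} Fix an order $k_Q$ for each block. The factor $k_Q!/\mathbf n!$ counts the ordered tuples of singular indices with multiplicities $\mathbf n$. Apply Bessel's inequality to the tensor products of the orthonormal vectors $\phi_k$, and then Eq.~\eqref{eq:der}. The number $\prod_Q|I_Q|^{k_Q}$ of coordinate derivatives cancels the normalization of the $\Delta_k$, and we get
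\[
\sum_{(\mathbf n_Q):\,|\mathbf n_Q|=k_Q}\Big\|\Big(\prod_Q\mathcal D_{Q,\mathbf n_Q}P_\kappa\Big)(0)\Big\|^2\le\prod_Q(mR\tau_Q)^{2k_Q}.
\]
The sum of the right side over all orders is
\begin{equation}\label{eq:D}
\prod_Q\big(1-\tfrac14\min\{1,T_Q\}\big)^{-1}\le e^{CT}.
\end{equation}

Now let $\iota=(\kappa,(\mathbf n_Q)_Q)$, write $\lambda_Q$ for the vector $\lambda$ of block $Q$, and set
\begin{gather*}
\gamma_\iota=\nu^{(1-p)\kappa}\prod_Q\lambda_Q^{\mathbf n_Q},\qquad
\mathcal L_\iota G=\nu^{p\kappa/2}\Big(\prod_Q\mathcal D_{Q,\mathbf n_Q}P_\kappa\Big)(0),\\
f_\iota(u)=\nu^{p\kappa/2}\,\frac{(RWu)^\kappa}{\nu^\kappa}\prod_Qf_{Q,\mathbf n_Q}(u).
\end{gather*}
Since $(1-p)q=p$ and $|(RWu)^\kappa|\le\nu^\kappa$, Eqs.~\eqref{eq:high}--\eqref{eq:D} and Lemma~\ref{lem:geom} give Eq.~\eqref{eq:expbounds}. The series \eqref{eq:exp} converges absolutely by the Cauchy--Schwarz inequality. Summing first over the $\mathbf n_Q$ and then over $\kappa$ shows that it equals $G(Wu)$.
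\end{proof}

We now pass through the layers of the network.

\begin{lem}[Decomposition]\label{lem:dec}
An $(\eta,M)$-factor $F$ is a sum of at most $e^{CT}$ matrices of the form $\sum_k\gamma_kU_k(x)V_k(y)$, each of which satisfies
\begin{equation}\label{eq:dec}
\|\gamma\|_q\,\|U(x)\|_2\,\|V(y)\|_2\le e^{CT}|F(x,y)|\qquad\text{for all }x,y.
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: the rounded network.} Let $\delta>0$ be a small constant, to be fixed at the end. For each of the $2D$ crossing matrices, take the partition of Lemma~\ref{lem:round} and choose a representative in each cell. Subscripts $A$ and $B$ denote restriction to the neurons on that side.

Start from $\bar z^{(0)}=s$. Given $\bar z^{(l-1)}$, let $\hat z_B^{(l-1)}$ be the representative of the cell of $\bar z_B^{(l-1)}$ in the partition for $W^{(l)}_{AB}$. Define
\[
\bar h_A^{(l)}=b_A+W^{(l)}_{AA}\bar z_A^{(l-1)}+W^{(l)}_{AB}\hat z_B^{(l-1)},\qquad\bar z_A^{(l)}=\sigma(\bar h_A^{(l)}),
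\]
and likewise with $A$ and $B$ exchanged.

Each $W^{(l)}$ has norm at most $C$ on both $\ell^1$ and $\ell^\infty$. By Cauchy's estimate, $\sigma_j$ is $2M^2$-Lipschitz within distance $1/(2M)$ of $h^{(l)}_j(s)$. By Lemmas~\ref{lem:geom} and~\ref{lem:round}, each rounding changes the inputs of a layer by at most $\delta$ in $\ell^\infty$ and $CT$ in $\ell^1$. For small $\delta$, induction on $l$ shows that the rounded network is well defined, that $\|\bar z^{(l)}\|_\infty\le M$, and that
\[
\|\bar h^{(l)}-h^{(l)}\|_\infty+\|\bar z^{(l)}-z^{(l)}\|_\infty\le C\delta\le\frac1{4M},\qquad\|\bar z^{(l)}-z^{(l)}\|_1\le CT.
\]
In particular, $\sigma_j$ is holomorphic and $2M^2$-Lipschitz within distance $1/(4M)$ of $\bar h_j^{(l)}$.

Let $\omega_A$ and $\omega_B$ be the products of the $|\bar z_j^{(D)}|$ on the two sides. By (N3),
\begin{equation}\label{eq:omega}
|\bar z_j^{(D)}|\ge\frac1{2M},\qquad
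\omega_A\omega_B\le|F|\prod_j\big(1+M|\bar z_j^{(D)}-z_j^{(D)}|\big)\le e^{CT}|F|.
\end{equation}

\emph{Step 2: rectangles.} Call the list of the $2D$ cells used on input $(x,y)$ its transcript. There are at most $e^{C_\delta T}$ transcripts. Suppose that $(x,y)$ and $(x',y')$ have the same one. By induction on the layer, the rounded network on $(x,y')$ agrees on $A$ with that on $(x,y)$, and on $B$ with that on $(x',y')$.

Hence the inputs with a given transcript form a rectangle $X\times Y$. On it, the barred quantities on $A$ depend only on $x$, and those on $B$ depend only on $y$. We fix one such rectangle.

\emph{Step 3: backward induction.} Let $F_l(x,y;\theta)$ be the amplitude obtained by placing $\bar z^{(l)}+\theta$ in layer $l$ and evaluating the later layers exactly. Thus $F_0(x,y;0)=F(x,y)$.

We claim that there are constants $\rho_l>0$ and $C_l$, independent of $\delta$ when $\delta$ is small enough, with the following property. For $\|\theta\|_\infty<\rho_l$, the function $F_l$ is defined and
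\begin{equation}\label{eq:ind}
F_l(x,y;\theta)=\sum_k\gamma_kU_k(x,\theta_A)V_k(y,\theta_B),\qquad\|\gamma\|_q\le e^{C_lT}.
\end{equation}
Here $U(x,\cdot)$ is a holomorphic $\ell^2$-valued function with
\begin{equation}\label{eq:indU}
\|U(x,\theta_A)\|_2\le\omega_A(x)\,e^{C_l(T+\|\theta_A\|_1)},
\end{equation}
and $V$ satisfies the corresponding statement on $B$.

For $l=D$ one term suffices. Take $U=\prod_{j\in A}(\bar z_j^{(D)}+\theta_j)$, take $V$ likewise, and use the first part of Eq.~\eqref{eq:omega}.

Assume the claim for some $l\ge1$, and let $\theta$ now be a perturbation of layer $l-1$. Put $u_B=\bar z_B^{(l-1)}-\hat z_B^{(l-1)}+\theta_B$, and define $u_A$ similarly. The exact input to layer $l$ on $A$ is $\bar h_A^{(l)}+W^{(l)}_{AA}\theta_A+W^{(l)}_{AB}u_B$. Define
\[
G(v)=U\big(x,\ \sigma(\bar h_A^{(l)}+W^{(l)}_{AA}\theta_A+v)-\sigma(\bar h_A^{(l)})\big),
\]
and define $G'$ from $V$ in the same way. Note that $G$ depends on $(x,\theta_A)$ only and $G'$ on $(y,\theta_B)$ only.

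For a small constant $\rho\le1$, the function $G$ is jointly holomorphic near the set $\|\theta_A\|_\infty,\|v\|_\infty\le\rho$. On this set the Lipschitz bound and Eq.~\eqref{eq:indU} give
\[
\|G(v)\|_2\le\omega_Ae^{C(T+\|\theta_A\|_1+\|v\|_1)}.
\]
To bound the coefficient $G_\kappa$, apply Cauchy's formula with $|v_j|=\rho$ where $\kappa_j>0$, and with $v_j=0$ elsewhere. On this contour $\|v\|_1\le\rho|\kappa|$. Therefore
\[
\|G_\kappa\|_2\le\omega_Ae^{C(T+\|\theta_A\|_1)}R^{|\kappa|},\qquad R=e^{C\rho}/\rho.
\]
The same holds for $G'$, and $R$ does not depend on $\delta$.

Require $\delta\le1/(4R)$. Choose $\rho_{l-1}\le\rho$ so small that both crossing matrices map the $\ell^\infty$ ball of radius $\rho_{l-1}$ into that of radius $1/(4R)$. For $\|\theta\|_\infty<\rho_{l-1}$, Lemmas~\ref{lem:geom} and~\ref{lem:round} then give
\[
\|u_B\|_\infty\le3M,\qquad\|W^{(l)}_{AB}u_B\|_\infty\le\frac1{2R}<\rho,\qquad[u_B]\le C(T+\|\theta_B\|_1),
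\]
and likewise for $u_A$. Apply Lemma~\ref{lem:exp} to $G$ and $G'$, after dividing by the prefactors in their coefficient bounds. Denote the two families by $(\gamma'_\iota,\mathcal L_\iota,f_\iota)$ and $(\gamma''_{\iota'},\mathcal L'_{\iota'},f'_{\iota'})$. We obtain
\begin{align*}
F_{l-1}&=\sum_k\gamma_k\,G(W^{(l)}_{AB}u_B)_k\,G'(W^{(l)}_{BA}u_A)_k\\
&=\sum_{k,\iota,\iota'}\gamma_k\gamma'_\iota\gamma''_{\iota'}\,
\big\{(\mathcal L_\iota G)_k\,f'_{\iota'}(u_A)\big\}\,\big\{(\mathcal L'_{\iota'}G')_k\,f_\iota(u_B)\big\}.
\end{align*}
The first brace depends only on $(x,\theta_A)$. By Eq.~\eqref{eq:expbounds}, its squared $\ell^2$ norm is
\[
\sum_\iota\|\mathcal L_\iota G\|_2^2\ \sum_{\iota'}|f'_{\iota'}(u_A)|^2\le\omega_A^2\,e^{C(T+\|\theta_A\|_1)}.
\]
It has holomorphic coordinates and is locally bounded, so it is holomorphic. The second brace is treated in the same way. The new coefficient sequence has $\ell^q$ quasi-norm $\|\gamma\|_q\|\gamma'\|_q\|\gamma''\|_q\le e^{CT}$. These bounds also give absolute convergence of the triple sum. The claim follows for $l-1$.

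\emph{Step 4: conclusion.} Only finitely many upper bounds were imposed on $\delta$, and they depend only on $d,\eta,\alpha,M$. Fix $\delta$ to meet them. On each rectangle take $l=0$ and $\theta=0$, and extend $U$ and $V$ by zero outside $X$ and $Y$. Equations~\eqref{eq:omega}--\eqref{eq:indU} give Eq.~\eqref{eq:dec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\chi$ be the rank of $\Psi_0$, and put $\Psi=\Psi_0F$. For one of the matrices $K=\sum_k\gamma_kU_kV_k$ in Lemma~\ref{lem:dec}, set
\[
\Phi(x,y)=\|U(x)\|_2\,\Psi_0(x,y)\,\|V(y)\|_2.
\]
This matrix has rank at most $\chi$, and Eq.~\eqref{eq:dec} gives $\|\gamma\|_q\|\Phi\|_2\le e^{CT}\|\Psi\|_2$. Apply Lemma~\ref{lem:schur} after normalizing the nonzero vectors $U(x)$ and $V(y)$. It yields
\[
\|K\circ\Psi_0\|_p^p\le\|\gamma\|_q^p\|\Phi\|_p^p\le\chi^{1-a}\|\gamma\|_q^p\|\Phi\|_2^p\le\chi^{1-a}e^{CT}\|\Psi\|_2^p.
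\]
Summing over the at most $e^{CT}$ matrices $K$ gives $\|\Psi\|_p^p\le\chi^{1-a}e^{CT}\|\Psi\|_2^p$. By Eq.~\eqref{eq:renyi}, $S_\alpha\le S_a\le\log\chi+CT$.
\end{proof}

\section{Entanglement features of long-range deep neural network states}\label{sec:deep}

\subsection{Entanglement area law}

Theorem~\ref{thm:main} already covers deep feed-forward states. For example, take a network obeying (N1) with $\eta>d$ and bounded biases. Let the hidden layers have real parameters and a fixed real-analytic activation, such as $\tanh$, softplus or GELU. Let the last layer have complex weights and exponential activation. All neuron inputs then lie in a fixed bounded set, so (N2) and (N3) hold after increasing $M$.

A deep Boltzmann machine is different, because its hidden units are summed over. Let $\xi=(s,g)$ list the visible spins $s$ and the hidden units $g$, the latter taking values $\pm1$ or $0,1$. Each unit is located at a site, with at most $M$ units per site. Set
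\[
\Psi_{\rm BM}(s)=\sum_g\exp\Big(\sum_ib_i\xi_i+\sum_{i,j}W_{ij}\xi_i\xi_j\Big).
\]
Any two units may be connected, so this includes DBMs of any fixed depth.

\begin{thm}\label{thm:dbm}
Let $\eta>d$ and $0<\alpha\le\infty$. Suppose that the biases and weights of $\Psi_{\rm BM}$ are real and that $|W_{ij}|\le M(1+|i-j|)^{-\eta}$. For every nonzero $\Psi_0$, every $(\eta,M)$-factor $F$ and every region $A$,
\[
S_\alpha(A;\Psi_0F\Psi_{\rm BM})\le S_0(A;\Psi_0)+\zeta\,\mathcal E(L)\,\Area(A),
\]
where $\zeta=\zeta(d,\eta,\alpha,M)$.
\end{thm}

\begin{proof}
The proof of Lemma~\ref{lem:dec} allows up to $M$ input variables per site. By Example~\ref{ex:jastrow}, it applies to $\exp(\sum W_{ij}\xi_i\xi_j)$ as a function of $(x,g_A)$ and $(y,g_B)$. Absorb the bias factors into $U$ and $V$, and put
\[
\bar U(x)=\sum_{g_A}U(x,g_A),\qquad\bar V(y)=\sum_{g_B}V(y,g_B).
\]
Then $\Psi_{\rm BM}$ is a sum of at most $e^{CT}$ matrices $\sum_k\gamma_k\bar U_k\bar V_k$. All Boltzmann weights are positive, so summing Eq.~\eqref{eq:dec} over $g$ gives
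\[
\|\gamma\|_q\|\bar U(x)\|_2\|\bar V(y)\|_2\le e^{CT}\Psi_{\rm BM}(x,y).
\]
Thus $\Psi_{\rm BM}$ satisfies the conclusion of Lemma~\ref{lem:dec}. So does $F\Psi_{\rm BM}$, by taking tensor products of the two decompositions. This conclusion is all that the proof of Theorem~\ref{thm:main} uses.
\end{proof}

A finite-range DBM with arbitrary complex weights has $S_0=O(\Area(A))$ \cite{Jia}, so it may be included in $\Psi_0$.

\subsection{Entanglement beyond the area law}

The bounds above are attained with a single hidden layer. In the rest of this section the spins are $\pm1$. Consider the states
\begin{equation}\label{eq:rbm}
\Psi(s)=\prod_{\{i,i'\}\in\mathcal G}\delta_{s_i,s_{i'}}\ \prod_{j\in A}\cosh\Big(s_j+\sum_{i\in B}W_{ji}s_i\Big).
\end{equation}
Here $\mathcal G$ is a set of nearest-neighbor edges, none of which crosses the cut. The weights are real, with $|W_{ji}|\le M(1+|i-j|)^{-\eta}$ and $\sum_i|W_{ji}|\le1$. For $M\ge10$ this is a long-range quasi-product state with $S_0(A;\Psi_0)=0$.

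\begin{thm}\label{thm:sharp}
Let $\eta>0$ and $0<\alpha\le\infty$. There are constants $M$ and $c>0$, depending only on $d,\eta,\alpha$, for which the following hold.
\begin{enumerate}
\item[(i)] Let $\eta>d$, let $L$ be a sufficiently large power of two, and let $A=\{i:i_1\le L/2\}$. Some state \eqref{eq:rbm} has $S_\alpha(A)\ge c\,\mathcal E(L)\,\Area(A)$.
\item[(ii)] Let $\eta\le d$ and $A=\{1,\dots,\ell\}^d$. If $L$ is large enough in terms of $\ell$, some state \eqref{eq:rbm} has $S_\alpha(A)\ge c|A|$.
\end{enumerate}
Consequently, the area law of order $\alpha$ holds for all long-range quasi-product states if and only if $\eta>\eta_c(\alpha)$.
\end{thm}

\begin{proof}
We use that $S_\alpha$ is additive under tensor products. We also use that the two-spin state $\cosh(x+y)$ has $S_\infty>0$.

For (ii), note that $\sum_{i\in\mathbb N^d}(1+|i-j|)^{-\eta}$ diverges. We can therefore assign to the sites $j\in A$ disjoint connected shells $P_j=\{i:L_j<\|i\|_\infty\le L_j'\}\subset B$ with $\sum_{i\in P_j}(1+|i-j|)^{-\eta}\ge1$. Let $\mathcal G$ force the spins of each shell to be equal. Choose $W_{ji}\ge0$ supported on $P_j$ with $\sum_iW_{ji}=1$. The state consists of $|A|$ copies of $\cosh(x+y)$ and unentangled spins, which proves (ii).

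For (i) with $\eta>\eta_c$, put one factor $\cosh(x+y)$ on each boundary edge.

It remains to treat $d<\eta\le\eta_c$. In this range $\eta_c=(d+1/a)/2$. Let $r_0$ be a large constant. For each power of two $r$ with $r_0\le r\le L/4$, divide the slab $L/2-2r<i_1\le L/2-r$ into $(L/r)^{d-1}$ cubes of $n=r^d$ sites. Pair each cube with its mirror image in $B$. All these cubes are disjoint, and distances within a pair are less than $4r$. We will construct on each pair a state with weights $O(r^{-\eta})$ and
\begin{equation}\label{eq:pair}
S_\alpha\ge c\,r^{d(1+a)-2a\eta}=c\,r^{d-1}r^{2a(\eta_c-\eta)}.
\end{equation}
The row sums are then $O(r^{d-\eta})$, and so are at most one for large $r_0$. Summing Eq.~\eqref{eq:pair} over all pairs proves (i).

From now on we view matrices as kernels with respect to uniform probability measures. This rescales all singular values by one constant and leaves the entropies unchanged. Write $c_*=\tanh1$ and $h=Wy$.

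\emph{The case $\alpha\ge1/3$.} Let $k$ be the largest power of two not exceeding $(n^2r^{-\eta})^{2/3}$. Then $1\le k\le n^{2/3}$. Cut a Hamiltonian path of each cube into $k$ segments of $v=n/k$ sites. Let $\mathcal G$ force equality on each segment. This leaves effective spins $X,Y\in\{\pm1\}^k$.

Let $H$ be an orthogonal $k\times k$ matrix with entries $\pm k^{-1/2}$, and let $\beta=1/4$. Give the weight $\beta H_{ee'}/(c_*v^2)$ to every connection from segment $e'$ in $B$ to segment $e$ in $A$. Its modulus is at most $k^{3/2}/n^2\le r^{-\eta}$. On segment $e$ we have $h_j=\beta(HY)_e/(c_*v)$.

For $x=\pm1$ and real $h$, the difference $\log\cosh(x+h)-\log\cosh1-c_*xh$ lies in $[0,h^2/2]$. Since $2c_*^2>1$, the state is proportional to
\[
\Psi(X,Y)=\exp\big[\beta X^{\mathsf T}HY+\varepsilon(X,Y)\big],\qquad0\le\varepsilon\le\beta^2k/v.
\]
Use Jensen's inequality, $\log\cosh t\ge t^2/2-t^4/12$, and $\E(HY)_e^4\le3$. They give
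\[
\|\Psi\|_2^2\ge\E\prod_e\cosh\big(2\beta(HY)_e\big)\ge e^{k(2\beta^2-4\beta^4)}.
\]
With independent copies $X',Y'$, the inequality $\cosh t\le e^{t^2/2}$ gives
\[
\|\Psi\|_4^4\le e^{4\beta^2k/v}\,\E\,e^{\beta(X+X')^{\mathsf T}H(Y+Y')}
\le e^{4\beta^2k/v}\,\E\,e^{\beta^2\|Y+Y'\|_2^2}
\le e^{k(2\beta^2+2\beta^4+4\beta^2/v)}.
\]
Hence $S_2\ge k\beta^2(2-10\beta^2-4/v)\ge k/16$ as soon as $v\ge16$. Since $S_\alpha\ge S_\infty\ge S_2/2$, Eq.~\eqref{eq:pair} follows.

\emph{The case $\alpha<1/3$.} Here $p=2\alpha$ and we take $\mathcal G$ empty. Let $W=\beta H$, where $H$ is an $n\times n$ matrix with entries $\pm n^{-1/2}$ and $\beta=g_0\sqrt n\,r^{-\eta}$. The matrix $H$ and the constant $g_0$ will be chosen below. Then
\[
n\beta^p=g_0^p\,r^{d(1+a)-2a\eta}\ge g_0^p,\qquad|h_j|\le\mu:=g_0r^{d-\eta}.
\]
Both $\beta$ and $\mu$ tend to zero as $r\to\infty$.

First consider the kernel $\Phi(x,y)=\prod_j(1+c_*x_jh_j)$. Write $x_I=\prod_{j\in I}x_j$, and fix $1\le k\le n$. For $|I|=|J|=k$,
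\[
\E[x_I\Phi(x,y)y_J]=(c_*\beta)^k\,\Pi_{IJ},\qquad\Pi_{IJ}=\mathrm{per}(H_{I,J}).
\]
Thus $(c_*\beta)^k\Pi$ is a compression of $\Phi$. As in boson sampling \cite{AA}, the matrix of permanents $\Pi$ is itself a compression of $H^{\otimes k}$, namely to the symmetrized basis vectors with distinct indices. Hence $\|\Pi\|_\infty\le\|H\|_\infty^k$.

Choose the signs in $H$ independently and uniformly. Each permanent has second moment $k!/n^k$, so
\[
\E_H\|\Pi\|_2^2=\binom nk^2\frac{k!}{n^k}\ge\binom nke^{-k}.
\]
Hoeffding's inequality, applied to pairs of points in a $1/4$-net of the unit sphere with at most $9^n$ points, gives $\Pr(\|H\|_\infty>t)\le81^ne^{-nt^2/8}$. So there is an absolute constant $C_0\ge1$ with
\[
\E_H\big[\|H\|_\infty^{2n}\,\mathbf 1\{\|H\|_\infty>C_0\}\big]\le\tfrac12e^{-n}.
\]
Since $\|\Pi\|_2^2\le\binom nk\|H\|_\infty^{2k}$, some $H$ satisfies both $\|H\|_\infty\le C_0$ and $\|\Pi\|_2^2\ge\frac12\binom nke^{-k}$. For this $H$,
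\[
\|\Phi\|_p^p\ge(c_*\beta)^{pk}\frac{\|\Pi\|_2^2}{\|\Pi\|_\infty^{2-p}}\ge\Big(\frac{c_1n\beta^p}{k}\Big)^k,\qquad c_1=\frac{c_*^p}{2eC_0^2}.
\]
Fix $g_0$ with $c_1g_0^p\ge e$, and take $k=\lfloor c_1n\beta^p/e\rfloor$. For large $r$ we have $1\le k\le n$, and $\|\Phi\|_p^p\ge e^k$.

We now compare $\Phi$ with the RBM kernel $\Psi=\prod_j\cosh(x_j+h_j)/\cosh1$. For $x=\pm1$ and small $h$,
\[
\frac{1+c_*xh}{\cosh h+c_*x\sinh h}=\varphi(h)\,(1+x\,t(h)),\qquad\varphi(h)=1+O(h^2),\quad t(h)=O(h^2).
\]
For every $y$ we have $\|h\|_2^2\le C_0^2\beta^2n$. Therefore $\prod_j\varphi(h_j)\le e^{C\beta^2n}$, and this product depends only on $y$. Also $\sum_jt(h_j)^2\le n\tau^2$ with $\tau=C\mu\beta$. Expand
\begin{gather*}
\prod_j(1+x_jt(h_j))=\sum_I\gamma_IU_I(x)V_I(y),\\
\gamma_I=\tau^{(1-p)|I|},\qquad U_I=\tau^{p|I|/2}x_I,\qquad V_I=\tau^{(p/2-1)|I|}\prod_{j\in I}t(h_j).
\end{gather*}
Each of $\|\gamma\|_q^q$, $\|U\|_2^2$ and $\|V\|_2^2$ is at most $e^{n\tau^p}$. Lemma~\ref{lem:schur} gives
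\[
\|\Phi\|_p^p\le e^{C\beta^2n+n\tau^p}\|\Psi\|_p^p.
\]
Moreover $\|\Psi\|_2^2=\E\prod_j(\cosh^2h_j+c_*^2\sinh^2h_j)\le e^{C\beta^2n}$. Combining these bounds,
\[
(1-\alpha)S_\alpha\ge k-C\beta^2n-n\tau^p.
\]
The last two terms are $o(n\beta^p)$ as $r\to\infty$, while $k\ge c_1n\beta^p/(2e)$. This proves Eq.~\eqref{eq:pair} for large $r_0$.
\end{proof}

\subsection{Entanglement volume law}

If (N2) or (N3) is dropped, no power of decay saves Theorem~\ref{thm:main}. Fix any $\eta>d$. Let $A$ be half of the cube, with $n=N/2$ divisible by four. Pair each spin $x_j$ in $A$ with its mirror image $y_j$, and put $\epsilon=L^{-\eta}$. A weight of size $\epsilon$ is allowed between any two sites.

\begin{example}[Outputs with zeros]
An RBM unit with imaginary bias gives the factor
\[
\cosh\big(i\pi/2+\epsilon(x_j+y_j)\big)=i\sinh\big(\epsilon(x_j+y_j)\big),
\]
which is a maximally entangled pair. The product over $j$ satisfies (N1) and (N2), yet $S_\alpha=n\log2$ for all $\alpha$. This also shows that Theorem~\ref{thm:dbm} fails for general complex parameters.
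\end{example}

\begin{example}[ReLU activation]
Let $\sigma(t)=\max\{t,0\}$, and let $w$ be the Hamming distance between $x$ and $y$. The first-layer neurons $\sigma(\pm\epsilon(x_j-y_j)/2)$ sum to $\epsilon w$. Three second-layer neurons can therefore compute $\sigma(\epsilon^2(w-n/2+k))$ for $k=-1,0,1$. For integer $t$, we have $\sigma(t+1)-2\sigma(t)+\sigma(t-1)=\delta_{t,0}$. So one linear output neuron gives
\[
\Psi(x,y)=1+\epsilon^2\delta_{w,n/2}.
\]
Conditions (N1) and (N3) hold.

This kernel is diagonal in the characters $x_I$. For $|I|=n/2$, its eigenvalue is $\epsilon^22^{-n}$ times the coefficient of $t^{n/2}$ in $(1-t^2)^{n/2}$. That coefficient is $\pm\binom{n/2}{n/4}$. Since $\|\Psi\|_2\le2$, the reduced density matrix has at least $2^n/(n+1)$ eigenvalues of size at least $\epsilon^42^{-n}/[4(n+1)^2]$. Hence $S_\alpha\ge n\log2-O(\log N)$ for every fixed $\alpha<1$.
\end{example}

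\section{Comparing neural networks with matrix product states using R\'enyi entropy}\label{sec:mps}

Small R\'enyi orders control the tail of the Schmidt spectrum. On a chain, Theorem~\ref{thm:dbm} therefore limits how much a fully connected network can gain over a matrix product state.

\begin{thm}
Let $d=1$, $\eta>2$ and $\nu>1/(2\eta-2)$. Let $\Psi=\Psi_0F\Psi_{\rm BM}$ be as in Theorem~\ref{thm:dbm}, with $\Psi_0$ a local quasi-product state, and normalize $\Psi$. For every $0<\varepsilon<1$, there is a matrix product state within distance $\varepsilon$ of $\Psi$ whose bond dimension is at most $C(N/\varepsilon^2)^\nu$. The constant $C$ is independent of $N$ and $\varepsilon$.
\end{thm}

\begin{proof}
Choose $\alpha$ with $1/(2\eta-1)<\alpha<1/3$ and $\alpha/(1-\alpha)\le\nu$. Then $\eta>\eta_c(\alpha)$. At every cut of the chain, the squared Schmidt coefficients $\lambda_1\ge\lambda_2\ge\cdots$ therefore satisfy $\sum_k\lambda_k^\alpha\le C$. It follows that $\lambda_k\le Ck^{-1/\alpha}$ and $\sum_{k>\chi}\lambda_k\le C\chi^{1-1/\alpha}$.

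By Lemma~1 of Ref.~\cite{VC}, some matrix product state of bond dimension $\chi$ has squared distance from $\Psi$ at most twice the sum of these tails over the $N-1$ cuts. Taking $\chi=\lceil C(N/\varepsilon^2)^{\alpha/(1-\alpha)}\rceil$ completes the proof.
\end{proof}

For every $\eta>2$ one may take $\nu<1/2$. For weights that decay faster than every power, $\nu$ can be arbitrarily small.

\section{Conclusion and discussion}\label{sec:end}

The area law for quasi-product states survives the addition of fully connected analytic networks exactly when $\eta>\eta_c(\alpha)$. For $\eta>d$ and sufficiently large fixed $M$, Theorems~\ref{thm:main}--\ref{thm:sharp} show that the largest half-system entropy is of order $L^{d-1}\mathcal E(L)$. One hidden layer attains this order, so any fixed depth changes only the constant.

Three questions remain. First, the constant $\zeta$ depends on the depth, and we have not treated depths that grow with $L$. Second, the ReLU example concerns $\alpha<1$, and we do not know the threshold for Lipschitz activations when $\alpha\ge1$. Third, the lower bounds for $\alpha\ge1/3$, and those for $\eta\le d$, use the local factor $\Psi_0$ to lock large groups of spins together. For subclasses with decaying correlations, the results of Ref.~\cite{KKS} suggest that slower decay of the weights may suffice.

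\end{document}
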